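\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Null}{\mathcal{N}}
\newcommand{\Ring}{\mathcal{R}}
\newcommand{\Iint}{I_{\mathrm{int}}}
\newcommand{\1}{\mathbf{1}}
\renewcommand{\d}{\,\mathrm{d}}

\begin{document}
\title{A Window-Based Characterization\\ of Infinite Data Streams}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stream learning algorithms see data through time windows, whereas concept drift is usually defined by one distribution per time point. Hinder, Vaquet, Komnick, and Hammer showed that the two descriptions agree for drifting streams with a finite horizon, and conjectured that their window-based model can also handle infinite horizons. In this work, we establish the correspondence for infinite streams, with a $\sigma$-finite time measure that is unique up to scaling. We also need much less from the windows. Consistency has to be required for at most three windows at a time, and on the real line intervals alone suffice. We then determine exactly when windows of bounded length identify a stream with gapless observations, and show that the condition number of the reconstruction is the reciprocal of the drift magnitude, up to absolute constants, for every drifting stream. This yields a linear program with a recovery guarantee. Examples show that the remaining assumptions cannot be dropped.
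\end{abstract}

\section{Introduction}
\label{sec:intro}

Data that is collected over time rarely keeps its distribution. This phenomenon is called \emph{concept drift}~\cite{gama}. It can be modeled by a \emph{distribution process}, which consists of a distribution of observation times and a data distribution $\D_t$ for each time point~\cite{dawidd}. An algorithm, however, pools the observations of a time window $W$ and thus works with a window distribution $\D_W$.

Hinder et al.~\cite{wds} axiomatized the families $(\D_W)$ as \emph{windowed distribution systems (WDSs)}. By their main theorem, a non-constant WDS on standard Borel spaces comes from a unique distribution process, provided that one window contains essentially the whole stream. This proviso excludes streams that keep running at a steady rate, and the infinite case is left as a conjecture~\cite[Sec.~6]{wds}. The theorem has three further limitations. It assumes consistent mixture weights for arbitrarily many windows at once. It needs distributions on unions of non-adjacent windows, which a sliding window never sees. Finally, it does not say how errors in $\D_W$ affect the result.

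We remove all four limitations:
\begin{enumerate}
\item The correspondence holds on any measurable time domain that is covered by countably many windows (Theorem~\ref{thm:main}). For even larger horizons we identify the obstruction (Proposition~\ref{prop:kernel}).
\item Consistency of pairs of windows suffices unless all $\D_W$ lie on a line. In that case triples suffice, and pairs do not.
\item On $\R$, axioms on bounded intervals alone characterize the drifting processes (Theorem~\ref{thm:main}). If observations have no gaps, the intervals shorter than $h$ identify the process if and only if every open interval of length $2h$ contains drift (Proposition~\ref{prop:memory}).
\item For every process with drift magnitude $\Delta>0$, the reconstruction has a condition number between $1/(2\Delta)$ and $24/\Delta$ (Theorem~\ref{thm:stable}).
\end{enumerate}

We begin with the setup and earlier work (Section~\ref{sec:prelim}). We then introduce the weaker axioms and state the results (Section~\ref{sec:main}), derive an algorithm (Section~\ref{sec:algo}), and test the assumptions on examples (Section~\ref{sec:examples}) before concluding (Section~\ref{sec:conclusion}). The proofs are collected in Section~\ref{sec:proofs}.

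\section{Preliminary Notes: Distribution Processes and Windows}
\label{sec:prelim}

Let $(\X,\Sigma_\X)$ be the data space and $(\T,\Sigma_\T)$ the time domain. We use the model of~\cite{dawidd} but allow time to have infinite mass.

\begin{definition}[Process, Drift, Equivalence]
A \emph{process} $(\D_t,\mu)$ consists of a Markov kernel $\D_t$ from $\T$ to $\X$ and a measure $\mu\neq0$ on $\T$. It is called $\sigma$-finite, or locally finite for $\T=\R$, if $\mu$ is. We write $M(W)=\int_W\D_t\d\mu(t)$ and call $M(W)/\mu(W)$ the \emph{window mean} if $0<\mu(W)<\infty$.

The process has \emph{drift} (in a set $U$) if $\D_t$ does not equal one fixed distribution $\mu$-a.e.\ (on $U$). Two processes are \emph{equivalent} if $\mu'=c\mu$ for some $c\in(0,\infty)$ and $\D'_t=\D_t$ a.e.
\end{definition}

\begin{definition}[Window System, WDS~\cite{wds}]
A \emph{window system} consists of a non-empty family $\W\subset\Sigma_\T$ of \emph{windows} and a $\sigma$-ideal $\Null\subset\Sigma_\T\setminus\W$ of \emph{null windows} with these properties: $\W$ is closed under finite disjoint unions; $\W\cup\Null$ is a semi-ring; measurable subsets of windows lie in $\sigma(\W\cup\Null)$; and a measurable set is null if its intersection with every window is.

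A \emph{WDS} assigns a probability measure $\D_W$ on $\X$ to each window, subject to:
\begin{itemize}
\item[(N)] $\D_V=\D_W$ if $V\triangle W\in\Null$.
\item[(C)] If windows $W_n$ increase to a window $W$, then $\D_{W_n}\to\D_W$ setwise.
\item[(M$_k$)] For every $k\ge2$: given disjoint windows $W_1,\dots,W_k$, there are $\lambda_1,\dots,\lambda_k>0$ such that for all non-empty $K\subset\{1,\dots,k\}$
\begin{equation}
\D_{\bigcup_{i\in K}W_i}=\frac{\sum_{i\in K}\lambda_i\D_{W_i}}{\sum_{i\in K}\lambda_i}. \label{eq:mix}
\end{equation}
\end{itemize}
It is \emph{constant} if all $\D_W$ coincide. An \emph{extension} is a WDS that keeps all windows, null windows, and distributions, and possibly has more. A WDS without a proper extension is \emph{maximal}. The horizon is \emph{finite} if $\T\setminus W\in\Null$ for some window $W$.
\end{definition}

For standard Borel spaces $\X,\T$ and a finite horizon, \cite[Thm.~1]{wds} recovers a process with $\mu(\T)=1$ from a WDS that is non-constant or comes with a compatible time distribution. This is the closest earlier result.

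Related questions appear in other fields. The axiom (M$_2$) is the averaging condition that Bolker~\cite{bolker} studied for real-valued set functions. Billot et al.~\cite{bgss} and Hamze Bajgiran and Owhadi~\cite[Thm.~1]{hbo} derive weights from such a condition, for finite sequences and finite sets respectively, if the values do not lie on a line. This excludes binary data as well as any drift between two concepts. R\'enyi's structure theorem~\cite[Thm.~2.2.1]{renyi} produces a $\sigma$-finite measure up to scaling from its conditional probabilities. In our setting this would require the conditional distributions of time as an input, and those are unknown. Characterizations by truncated moments, e.g.~\cite{gupta}, recover a measure from the conditional means of a known function, whereas here $t\mapsto\D_t$ is unknown as well.

Our proofs read window distributions as the directions between unknown points. This is the classical setting of parallel redrawings~\cite{whiteley}. For the plane, Martin~\cite{martin} determined all algebraic relations among such directions. We need a version that respects orientation and allows degenerate positions, and prove it directly.

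\section{A Framework for Infinite Streams}
\label{sec:main}

We first weaken the axioms and then show that they still determine a process.

\subsection{Two Weaker Models of Window-based Distributions}

In the first model we keep the window systems but only compare few windows at a time.

\begin{definition}[Local Mixing, Weak WDS, Countable Horizon]
A family $(\D_W)$ is \emph{locally mixing} if it satisfies (M$_2$) and, in case all $\D_W$ lie on one affine line in the space of signed measures, also (M$_3$). A \emph{weak WDS} is a locally mixing family on a window system that satisfies (N) and (C). The horizon is \emph{countable} if $\T\setminus\bigcup_nW_n\in\Null$ for some sequence of windows.
\end{definition}

In the second model we also give up unions of non-adjacent windows.

\begin{definition}[Interval Distribution System (IDS)]
An \emph{IDS} consists of a non-empty family $\W$ of bounded intervals $(s,t]\subset\R$, $s<t$, and probability measures $(\D_W)_{W\in\W}$ on $\X$. The intervals in $\W$ are the windows, and the other bounded intervals $(s,t]$ are the null windows. We require:
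\begin{itemize}
\item[(I1)] For $s<t<u$, the interval $(s,u]$ is a window if and only if at least one of $(s,t]$ and $(t,u]$ is. If exactly one is, it has the same distribution as $(s,u]$.
\item[(I2)] If $(s,t]$ is a window, so is $(u,t]$ for all $u>s$ close to $s$. Moreover, setwise,
\[\lim_{u\downarrow s}\D_{(u,t]}=\D_{(s,t]}=\lim_{u\downarrow t}\D_{(s,u]}.\]
\item[(I3)] The family is locally mixing, where \eqref{eq:mix} is only required for consecutive windows $W_i=(t_{i-1},t_i]$ and sets $K$ of consecutive indices.
\end{itemize}
\end{definition}

Axiom (I1) says that periods without observations have no effect; in particular, discrete time is included. Axiom (I2) replaces (C), and (I3) describes what happens when neighboring samples are merged.

\subsection{Recovering the Time-Point-Wise Setup}

By a \emph{system} we mean a weak WDS or an IDS. A process \emph{represents} a system if $\mu$ vanishes on the null windows and every window $W$ has $0<\mu(W)<\infty$ and window mean $\D_W$. Passing from processes to systems is the easy direction and was anticipated in~\cite{wds}.

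\begin{proposition}
\label{prop:induced}
For a $\sigma$-finite process, the sets with $0<\mu(W)<\infty$, the $\mu$-null sets, and the window means form a WDS $I(\D_t,\mu)$ with a countable horizon. For a locally finite process on $\R$, the bounded intervals $(s,t]$ of positive measure and their means form an IDS $\Iint(\D_t,\mu)$. If $\X$ is standard Borel, these systems are non-constant exactly if the process has drift.
\end{proposition}

For the converse we construct first the measure on $\T$ and then the kernel.

\begin{definition}[Compatible Measure, Time Measure]
As in~\cite{wds}, a measure $\mu$ is \emph{compatible} with a system if it vanishes on null windows, is positive and finite on windows, and $W\mapsto\mu(W)\D_W$ is finitely additive. We call it a \emph{time measure} if in addition
\begin{equation}
\mu(S)=\sup_{W\in\W}\mu(S\cap W)\qquad\text{for all }S\in\Sigma_\T. \label{eq:sup}
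\end{equation}
\end{definition}

For countable horizons and for IDSs, \eqref{eq:sup} holds automatically by continuity from below. The next statement needs no assumption on $\X$, $\T$, or the horizon.

\begin{proposition}
\label{prop:time}
Every non-constant system has a time measure $\mu$. Every compatible measure agrees with one fixed positive multiple of $\mu$ on all measurable subsets of windows. In particular, the time measure is unique up to scaling, and every non-constant weak WDS is a WDS.
\end{proposition}

The existence of a kernel is governed by Segal's condition for the Radon--Nikod\'ym theorem~\cite{segal}. A time measure is \emph{localizable} if every family of measurable sets has an essential supremum, i.e., a least upper bound for inclusion up to $\mu$-null sets. Every $\sigma$-finite measure is localizable.

\begin{proposition}
\label{prop:kernel}
Let $\X$ be standard Borel and let $\mu$ be a time measure of a system, which may be constant.
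\begin{enumerate}
\item There is a measure $\D$ on $\X\times\T$ with time marginal $\mu$ such that $\D(A\times W)=\mu(W)\D_W(A)$ for all $A\in\Sigma_\X$ and $W\in\W$.
\item If $\mu$ is localizable, there is a kernel, unique $\mu$-a.e., such that $(\D_t,\mu)$ represents the system.
\item If $\mu$ is not localizable, there is a non-constant WDS with data space $\{0,1\}$, the same window system, and the same time measure that no process represents.
\end{enumerate}
\end{proposition}

Together, these statements give our main result.

\begin{theorem}
\label{thm:main}
Let $\X$ be a standard Borel space.
\begin{enumerate}
\item For every measurable space $\T$, the map $I$ is a bijection
\[
\left\{\begin{array}{c}\sigma\text{-finite processes with drift,}\\ \text{up to equivalence}\end{array}\right\}
\longrightarrow
\left\{\begin{array}{c}\text{maximal non-constant WDSs}\\ \text{with a countable horizon}\end{array}\right\}.
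\]
Every non-constant weak WDS with a countable horizon is represented by exactly one class on the left, and the image of this class is its unique maximal extension.
\item For $\T=\R$, the map $\Iint$ is a bijection
\[
\left\{\begin{array}{c}\text{locally finite processes with drift,}\\ \text{up to equivalence}\end{array}\right\}
\longrightarrow\{\text{non-constant IDSs}\}.
\]
\end{enumerate}
In both cases, a system can be represented with $\mu(\T)=1$ if and only if its time measure is bounded on $\W$.
\end{theorem}

A finite horizon forces this boundedness. Thus Theorem~\ref{thm:main}, together with Proposition~\ref{prop:kernel} for a prescribed time distribution, contains \cite[Thm.~1]{wds}. A simple new case is seasonal drift on $\R$, with Lebesgue measure and $\D_t=\mathrm{Bernoulli}((1+\sin t)/2)$. By uniqueness, no process with $\mu(\R)=1$ has the same interval means.

The theorem also lets us sample from an infinite system. Take a Poisson point process on $\X\times\T$ with the $\sigma$-finite intensity $n\D$. The number of its points in a window $W$ is Poisson with mean $n\mu(W)$, and given this number their data values are i.i.d.\ according to $\D_W$.

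\subsection{Bounded Memory and Inexact Windows}

In practice, windows have a bounded length and their distributions are only known approximately. For the first restriction there is an exact threshold.

\begin{proposition}
\label{prop:memory}
Let $\X$ be standard Borel and $h>0$. Consider the locally finite processes on $\R$ with $\mu((s,t])>0$ for all $s<t$. Among these, a process is determined up to equivalence by its means on the intervals $(s,t]$ with $t-s<h$ if and only if it has drift in every open interval of length $2h$.
\end{proposition}

For the second restriction, consider two processes on arbitrary spaces and an observation period $J\in\Sigma_\T$, scaled so that $\mu(J)=\mu'(J)=1$. Let $\F$ be either an algebra of measurable subsets of $J$ or, if $J=(a,b]$, the family of all $(s,t]$ with $a\le s\le t\le b$. Write $\|\nu\|=\sup_A|\nu(A)|$ for signed measures on $\X$. We describe the drift by the CUSUM-type \emph{profile} and its \emph{magnitude}
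\[
C(W)=M(W)-\mu(W)\D_J,\qquad \Delta=\sup_{W\in\F}\|C(W)\|,
\]
and define $C'$ in the same way. We compare the window means by
\[
\rho=\sup_{W\in\F}\ \mu(W)\mu'(W)\,\|\D_W-\D'_W\|,
\]
where terms with $\mu(W)\mu'(W)=0$ count as zero. Note that $\rho$ is at most the largest distance between corresponding window means and discounts errors on small windows.

\begin{theorem}
\label{thm:stable}
Put $\alpha=\|\D_J-\D'_J\|$, $\gamma=\sup_\F\|C-C'\|$, and $\eta=\sup_\F|\mu-\mu'|$. Then
\begin{equation}
\rho\ \le\ \alpha+\gamma+\Delta\,\eta\ \le\ 24\rho. \label{eq:twosided}
\end{equation}
If $\Delta>0$, it follows that
\begin{equation}
\eta\ \le\ \sup_{W\in\F}\|M(W)-M'(W)\|\ \le\ \frac{24\rho}{\Delta}. \label{eq:lip}
\end{equation}
Conversely, for every process with $\Delta>0$ there are processes with arbitrarily small $\rho>0$ and $\eta\ge\rho/(2\Delta)$.
\end{theorem}

Thus the drift profile is always as accurate as the window distributions, up to a constant. Only the time measure becomes harder to recover as the drift fades, and it does so at the rate $1/\Delta$.

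\section{A Convex Algorithmic Approach}
\label{sec:algo}

The solver in~\cite[Sec.~4]{wds} alternates between the time distribution and the kernel in a non-convex problem. In terms of the joint distribution, the constraints are linear. Convex programs are used in a similar way to recover locations from directions~\cite{shapefit}.

Let $J=(0,n]$, let the observation times be $1,\dots,n$, and let $\X=\{1,\dots,m\}$. Suppose that we have a probability vector $\hat\D_W$ for each interval $W\subset J$ with integer endpoints. We solve
\begin{equation}
\min_{M'}\ \max_W\ \big\|M'(W)-\mu'(W)\hat\D_W\big\| \label{eq:lp}
\end{equation}
over all non-negative $n\times m$ matrices $M'$ with total sum one. Here $M'(W)$ is the sum of the rows in $W$ and $\mu'(W)$ is its total mass. On vectors with sum zero, $\|\cdot\|$ is half the $\ell_1$-norm. Hence \eqref{eq:lp} is a linear program with $O(n^2m)$ variables and constraints.

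\begin{corollary}
\label{cor:lp}
Suppose that the true process has $\Delta>0$ and $\|M(W)-\mu(W)\hat\D_W\|\le\varepsilon$ for all these intervals. Then every solution of \eqref{eq:lp} satisfies
\[\max_W\|M(W)-M'(W)\|\le48\varepsilon/\Delta.\]
\end{corollary}

The constant depends on neither $n$ nor $m$, and exact window distributions give exact recovery.

\section{Examples}
\label{sec:examples}

We now examine how far the assumptions can be relaxed.

\subsection{Limits of the Window Axioms}

\begin{example}[Triples are needed]
We use \cite[Ex.~3]{hbo}. Take binary data and three time points, and let $\D_W(\{1\})$ be
\[
\begin{array}{c|ccccccc}
W&\{1\}&\{2\}&\{3\}&\{1,2\}&\{2,3\}&\{1,3\}&\{1,2,3\}\\\hline
&0&1/2&1&1/4&3/4&3/8&7/16
\end{array}
\]
Then (M$_2$) holds. The windows $\{1,2\}$ and $\{2,3\}$ force equal weights, which would give $1/2$ in the last column. Since only intervals were used, (M$_3$) cannot be dropped from either part of Theorem~\ref{thm:main}.
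\end{example}

\begin{example}[In discrete time every interval is needed]
Let $n\ge3$ and let $u\ne v$ lie in $\{0,\dots,n\}$. For $\theta\in\{0,\frac14\}$ put
\[F_\theta(t)=t+\theta\,\1[t=v],\qquad G_\theta(t)=\tfrac12F_\theta(t)+\tfrac14\1[t=u].\]
Let $\mu((s,t])$ and $M((s,t])(\{1\})$ be the increments of $F_\theta$ and $G_\theta$. This defines two drifting binary processes on $\{1,\dots,n\}$. They are not equivalent, since some but not all of their weights differ. The mean of $(s,t]$ is $\frac12\pm\frac1{4(F_\theta(t)-F_\theta(s))}$ if $u\in\{s,t\}$, and $\frac12$ otherwise. So the means agree on all intervals except the one between $u$ and $v$.
\end{example}

\subsection{Limits of the Spaces}

\begin{example}[The horizon matters]
Let $\T=[0,1]$ with its Borel sets, $\Null=\{\emptyset\}$, and let the windows be the non-empty finite sets. For a non-Borel set $B$, the formula $\D_W(\{1\})=|W\cap B|/|W|$ defines a WDS on $\{0,1\}$. A representing kernel would satisfy $\D_t(\{1\})=\1_B(t)$, which is not measurable. So some condition on the horizon is needed even on standard Borel spaces.
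\end{example}

\begin{example}[The data space matters]
We adapt the classical example of a bimeasure that does not extend to a measure. Split $[0,1]$ into sets $\X$ and $\T$ of outer Lebesgue measure one, with the trace Borel $\sigma$-algebras. For Borel sets $A,S$ and Lebesgue measure $\ell$, put $\mu(S\cap\T)=\ell(S)$ and $M(S\cap\T)(A\cap\X)=\ell(A\cap S)$. These are well defined and $\sigma$-additive in each argument. Hence $M/\mu$ is a non-constant WDS with a finite horizon and time measure $\mu$.

A measure $\D$ as in Proposition~\ref{prop:kernel} would give mass one to $\bigcup_S(S\cap\X)\times(S\cap\T)$, where $S$ runs through the $k$-th dyadic partition. These sets decrease to $\emptyset$, so there is no such measure. In particular, the extension claim in \cite[Prop.~2]{wds} needs an assumption on the spaces. The statement of \cite[Thm.~1]{wds} includes one and is unaffected.
\end{example}

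\section{Concluding Remarks and Future Work}
\label{sec:conclusion}

We showed that window-based and time-point-based models of drift also agree for infinite streams, which gives the conjecture of~\cite{wds} a precise form and proves it. On the real line, checking at most three adjacent intervals at a time is enough for a hidden time measure to exist. The accuracy with which it can be recovered is governed by the drift magnitude alone. Our stability result assumes that a true process exists. We leave open whether a family that satisfies the mixing axioms only approximately must be close to one that satisfies them exactly.

\begin{thebibliography}{99}
\bibitem{bgss} A.~Billot, I.~Gilboa, D.~Samet, and D.~Schmeidler. Probabilities as similarity-weighted frequencies. \emph{Econometrica}, 73(4), 2005.
\bibitem{bolker} E.~D. Bolker. Functions resembling quotients of measures. \emph{Trans. Amer. Math. Soc.}, 124:292--312, 1966.
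\bibitem{gama} J.~Gama, I.~\v{Z}liobait\.{e}, A.~Bifet, M.~Pechenizkiy, and A.~Bouchachia. A survey on concept drift adaptation. \emph{ACM Comput. Surv.}, 46(4), 2014.
\bibitem{gupta} R.~C. Gupta. On characterization of distributions by conditional expectations. \emph{Comm. Statist.}, 4(1):99--103, 1975.
\bibitem{hbo} H.~Hamze Bajgiran and H.~Owhadi. Aggregation of models, choices, beliefs, and preferences. arXiv:2111.11630, 2021.
\bibitem{shapefit} P.~Hand, C.~Lee, and V.~Voroninski. ShapeFit: Exact location recovery from corrupted pairwise directions. \emph{Comm. Pure Appl. Math.}, 71(1), 2018.
\bibitem{dawidd} F.~Hinder, A.~Artelt, and B.~Hammer. Towards non-parametric drift detection via dynamic adapting window independence drift detection (DAWIDD). In \emph{ICML}, pages 4249--4259, 2020.
\bibitem{wds} F.~Hinder, V.~Vaquet, D.~Komnick, and B.~Hammer. An algorithm-centered approach to model streaming data. arXiv:2412.09118, 2024.
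\bibitem{martin} J.~L. Martin. The slopes determined by $n$ points in the plane. arXiv:math/0302106, 2003.
\bibitem{renyi} A.~R\'enyi. \emph{Foundations of Probability}. Holden-Day, 1970.
\bibitem{segal} I.~E. Segal. Equivalences of measure spaces. \emph{Amer. J. Math.}, 73:275--313, 1951.
\bibitem{whiteley} W.~Whiteley. Some matroids from discrete applied geometry. In \emph{Matroid Theory}, Contemp. Math. 197, 1996.
\end{thebibliography}

\section{Proofs}
\label{sec:proofs}

The proofs use only textbook measure theory: the Carath\'eodory extension, $\pi$-$\lambda$, and Radon--Nikod\'ym theorems, essential suprema for $\sigma$-finite measures, and the fact that a standard Borel space is isomorphic to a Borel subset of $[0,1]$.

\subsection{Proof of Proposition~\ref{prop:induced}}

The sets of finite measure form a ring that contains all measurable subsets of its members. By $\sigma$-finiteness, countably many windows cover $\T$. This gives a window system with a countable horizon. The remaining axioms follow from the additivity of $\mu$ and $M$, with $\lambda_i=\mu(W_i)$, and from their continuity along monotone sequences within a set of finite measure.

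Without drift, all means coincide. Conversely, let all means equal $Q$. Then $\int_W(\D_t(A)-Q(A))\d\mu=0$ on all windows and null windows, so $\D_t(A)=Q(A)$ a.e.\ for each $A$. Letting $A$ run through a countable algebra that generates $\Sigma_\X$ gives $\D_t=Q$ a.e. \qed

\subsection{Proof of Proposition~\ref{prop:time}}

We first construct weights for ordered windows, then for unordered ones, and finally prove $\sigma$-additivity.

Let $L$ be a linearly ordered set with a probability measure $d_{xy}=d_{yx}$ on $\X$ for any two distinct $x,y\in L$. A \emph{realization} of $K\subset L$ is a map $P$ from $K$ to the finite signed measures on $\X$ such that
\[P_y-P_x\in(0,\infty)\cdot d_{xy}\qquad\text{for all }x<y\text{ in }K.\]
If $L$ is a set of endpoints and $d_{xy}$ is the distribution between them, then (M$_k$) for consecutive windows says that any $k+1$ points have a realization. The weights are the masses of the increments of $P$.

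\begin{lemma}
\label{lem:chain}
Suppose that the $d_{xy}$ are not all equal and that any three points have a realization.
\begin{enumerate}
\item Any two realizations of $L$ satisfy $P'=cP+v$ for some $c>0$ and a signed measure $v$.
\item If any four points have a realization, then so does $L$.
\item If the $d_{xy}$ do not lie on one line, then $L$ has a realization.
\end{enumerate}
\end{lemma}

\begin{proof}
Probability measures are parallel only if they are equal, and they are linearly independent if they are affinely independent. Call a triple \emph{proper} if its three distributions are not all equal. Equivalently, its realizations are non-degenerate triangles, so the three distributions are then pairwise distinct. A proper triple exists, as otherwise any two pairs with a common point, and hence all pairs, would have the same distribution. We use the following observation.

\medskip\noindent
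(T) \emph{Let $\{x,y,z\}$ be proper. If $P$ realizes $\{x,y\}$, $P_z-P_x\in\R d_{xz}$, and $P_z-P_y\in\R d_{yz}$, then $P$ realizes the triple and $P_z$ is determined by $P_x$ and $P_y$.}
\medskip

\noindent
Indeed, scale and translate a realization of the triple so that it agrees with $P$ at $x$ and $y$. It then agrees with $P$ at $z$, because two non-parallel lines share at most one point.

\emph{Claim 1.} Fix a proper triple $\{a,b,c\}$. By (T) we may normalize $P'$ to agree with $P$ on it. Realizations are injective, so any further point $P_x$ lies on at most one of the three side lines of the triangle $P_aP_bP_c$. Say it is not on $P_aP_b$. Then $\{a,b,x\}$ is proper, and (T) gives $P'_x=P_x$.

\emph{Claim 2.} Fix a realization $P$ of $\{a,b,c\}$. For each further $x$, define $P_x$ by a realization of $\{a,b,c,x\}$ that is normalized to agree with $P$ on $\{a,b,c\}$. It remains to check pairs $x,y\notin\{a,b,c\}$. Each of $P_x,P_y$ lies on at most one side line. So some side line, say $P_aP_b$, contains neither, and $\{a,b,x\}$ and $\{a,b,y\}$ are proper. Normalize a realization of $\{a,b,x,y\}$ to agree with $P$ at $a,b$. By (T) it agrees with $P$ at $x,y$. Hence $P$ realizes $\{x,y\}$.

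\emph{Claim 3.} Fix $o\in L$. Put $u_x=d_{ox}$ for $x>o$ and $u_x=-d_{ox}$ for $x<o$. Since $d_{xy}\in\operatorname{span}(u_x,u_y)$, the vectors $u_x$ span at least three dimensions. If $u_x,u_y$ are not parallel, then by (T) there is a unique $r_{xy}>0$ such that $(0,u_x,r_{xy}u_y)$ realizes $(o,x,y)$. We have $r_{yx}=1/r_{xy}$. We claim that
\begin{equation}
r_{xy}r_{yz}r_{zx}=1\qquad\text{if }u_x,u_y,u_z\text{ are pairwise non-parallel}. \label{eq:cocycle}
\end{equation}
The vectors $r_{xy}u_y-u_x$, $r_{yz}u_z-u_y$, and $r_{zx}u_x-u_z$ are parallel to the sides of a realization of $\{x,y,z\}$ and thus linearly dependent. If $u_x,u_y,u_z$ are independent, the determinant of these three vectors in that basis is $r_{xy}r_{yz}r_{zx}-1$, which proves \eqref{eq:cocycle}. Otherwise choose $u_w$ outside the plane spanned by $u_x,u_y,u_z$. The independent case gives $r_{xy}=r_{wy}/r_{wx}$, and likewise for the other two factors, so the product is again $1$.

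Choose three \emph{anchors} $a,b,c$ with independent $u_a,u_b,u_c$, and set $\lambda_a=1$, $\lambda_b=r_{ab}$, $\lambda_c=r_{ac}$. For $x\ne o$ put $\lambda_x=\lambda_wr_{wx}$, where $w$ is any anchor with $u_w$ not parallel to $u_x$. By \eqref{eq:cocycle} this does not depend on $w$ and agrees with the values at the anchors. Define $P_o=0$ and $P_x=\lambda_xu_x$. Then $P$ realizes all pairs that contain $o$.

Let $u_x,u_y$ be non-parallel. Some anchor $w$ has $u_w$ parallel to neither, so $\lambda_y/\lambda_x=r_{wy}/r_{wx}=r_{xy}$ and $P$ realizes $\{x,y\}$.

Let $u_x,u_y$ be parallel, with $x\ne y$. Then $\{o,x,y\}$ is not proper, so $d_{xy}=d_{ox}$ and $P_y-P_x\in\R d_{xy}$. Choose $u_w$ not parallel to $u_x$. By the previous case, $P$ realizes $\{w,x\}$ and $\{w,y\}$. As $P_x-P_w$ is not parallel to $u_x$, we have $d_{wx}\ne d_{xy}$. So $\{w,x,y\}$ is proper, and (T) shows that $P$ realizes it.
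\end{proof}

In the next lemma, the case in which the values do not lie on a line is \cite[Thm.~1]{hbo}. Our proof treats both cases together.

\begin{lemma}
\label{lem:finite}
Let $(\D_S)$, indexed by the non-empty subsets of $\{1,\dots,n\}$, be non-constant and locally mixing. Then there are $\lambda_i>0$, unique up to a common factor, with $\D_S=\sum_{i\in S}\lambda_i\D_{\{i\}}/\sum_{i\in S}\lambda_i$ for all $S$.
\end{lemma}

\begin{proof}
Write $\D_i=\D_{\{i\}}$. By (M$_2$), each $\D_S$ is a convex combination of the $\D_i$. So the $\D_i$ are not all equal, and if they lie on a line then (M$_3$) holds. For an ordering $\pi$ of the $n$ points, apply Lemma~\ref{lem:chain} to its $n+1$ cuts. We obtain unique weights $\lambda^\pi$ with sum one that give the formula for all sets that are consecutive in $\pi$. Every set is consecutive in some ordering. It thus suffices to show $\lambda^\pi=\lambda^{\pi'}$ if $\pi'$ arises from $\pi$ by swapping two neighbors $i,j$.

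Merging $i$ and $j$ into one point turns $\pi$ and $\pi'$ into the same ordering. If the merged family is non-constant, Lemma~\ref{lem:chain}(1) gives
\begin{equation}
\lambda^\pi_k=\lambda^{\pi'}_k\quad(k\ne i,j),\qquad \lambda^\pi_i+\lambda^\pi_j=\lambda^{\pi'}_i+\lambda^{\pi'}_j. \label{eq:merge}
\end{equation}

\emph{Case 1: $\D_i\ne\D_j$.} The ratio $\lambda_i/\lambda_j$ is determined by $\D_{\{i,j\}}$, so we are done if \eqref{eq:merge} holds. Otherwise the merged family is constant. Then all $\D_k$ lie on the line through $\D_i$ and $\D_j$, so (M$_3$) holds. Let $B$ be a consecutive block directly to the left or right of the pair. The weights that (M$_3$) provides for $B,\{i\},\{j\}$ are valid for every order of these three sets. By Lemma~\ref{lem:chain}(1), the proportions $\sum_{k\in B}\lambda_k:\lambda_i:\lambda_j$ are therefore the same for $\pi$ and $\pi'$. Varying $B$ and taking differences shows that $\lambda^\pi$ and $\lambda^{\pi'}$ are proportional, hence equal.

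\emph{Case 2: $\D_i=\D_j$.} The merged family is non-constant, so \eqref{eq:merge} holds. Consider the longest consecutive run that contains $i,j$ and in which all points have the distribution $\D_i$. Let $k$ be a point next to this run. In both orderings we can move $k$ between $i$ and $j$ by swaps of the kind treated in Case~1, and these preserve the weights. Afterwards, $\D_{\{i,k\}}$ determines $\lambda_i/\lambda_k$ and $\D_{\{j,k\}}$ determines $\lambda_j/\lambda_k$. So $\lambda_i/\lambda_j$ is the same for $\pi$ and $\pi'$.
\end{proof}

For a window system, let $\Ring$ be the ring of finite disjoint unions of members of $\W\cup\Null$. Every $R\in\Ring\setminus\Null$ contains a window $W$ with $R\setminus W\in\Null$. We call $W$ a \emph{core} of $R$ and set $\D_R=\D_W$, which is well defined by (N). Measurable subsets of $R$ lie in $\sigma(\Ring)$, so
\begin{equation}
\text{the algebra }\{R'\in\Ring\mid R'\subset R\}\text{ generates }(\Sigma_\T)_{|R}\text{ for each }R\in\Ring. \label{eq:generate}
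\end{equation}

\begin{lemma}
\label{lem:ring}
For a weak WDS, the family $(\D_R)_{R\in\Ring\setminus\Null}$ is locally mixing and satisfies \textup{(N)} and \textup{(C)}.
\end{lemma}

\begin{proof}
Axiom (N) is immediate. Local mixing carries over because the union of cores of finitely many disjoint sets is a core of their union.

For (C), let $R_n\uparrow R$ in $\Ring\setminus\Null$ and put $R_0=\emptyset$. Let $V_n$ be a core of $R_n\setminus R_{n-1}$, or $\emptyset$ if this set is null. The set $R\setminus\bigcup_nV_n$ is null. So $\bigcup_nV_n$ lies in $\Ring\setminus\Null$ and has a core $V$, which is also a core of $R$. The set $V\cap(V_1\cup\dots\cup V_n)$ is an intersection of two windows and differs from $R_n$ by a null window, so it is a core of $R_n$. These cores increase to $V$, and (C) applies.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:time} for weak WDSs]
We follow the plan of~\cite{wds} to pass from finite subsystems to a content and then to use (C) for $\sigma$-additivity.

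\emph{A content.} Fix three windows whose distributions are not on a line or, if there are none, two windows with different distributions. Let $W_*$ be one of them. In any finite subring of $\Ring$ that contains these windows, the non-null atoms satisfy the assumptions of Lemma~\ref{lem:finite}. Give the null atoms weight zero and scale so that $W_*$ has weight one. By uniqueness, the weights are consistent when the subring grows. Finitely many sets generate a finite subring, so we obtain a finite content $\mu$ on $\Ring$. It vanishes exactly on $\Null$, and $M(R)=\mu(R)\D_R$, with $M=0$ on $\Null$, is additive. By the same uniqueness, every compatible measure is a multiple of $\mu$ on $\Ring$.

\emph{$\sigma$-additivity.} Suppose that $E_n\downarrow\emptyset$ in $\Ring$ and $j=\lim_n\mu(E_n)>0$. Put $Q(A)=\lim_nM(E_n)(A)/j$, which is a monotone limit. Let $Z\in\Ring$ contain some $E_k$. Then $Z\setminus E_n\uparrow Z$, and these sets are eventually non-null because $\Null$ is a $\sigma$-ideal. For large $n$,
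\[M(Z)-M(E_n)=(\mu(Z)-\mu(E_n))\,\D_{Z\setminus E_n}.\]
By (C), the limit of this equation is $M(Z)-jQ=M(Z)-j\D_Z$. Hence $\D_Z=Q$. For any window $V$ it follows that
\[M(V\setminus E_k)=M(V\cup E_k)-M(E_k)=\mu(V\setminus E_k)\,Q.\]
So $\D_{V\setminus E_k}=Q$ for large $k$, and (C) gives $\D_V=Q$. This contradicts non-constancy. Thus $\mu$ is continuous at $\emptyset$ and therefore a pre-measure.

\emph{Extension.} By \eqref{eq:generate}, $\mu$ has a unique extension $\mu_R$ to $(\Sigma_\T)_{|R}$ for each $R\in\Ring$, and these extensions are consistent. Put $\mu(S)=\sup_R\mu_R(S\cap R)$. This supremum of an upward directed family of measures is a measure. It extends the content, and passing to cores gives \eqref{eq:sup}. By \eqref{eq:generate}, a measure that equals $c\mu$ on $\Ring$ does so on all measurable subsets of windows. If it satisfies \eqref{eq:sup}, it equals $c\mu$ everywhere. Finally, $\lambda_i=\mu(W_i)$ gives (M$_k$) for all $k$.
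\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:time} for IDSs]
Write $s\sim t$ if $s=t$ or the interval between them is null. By (I1) this is an equivalence relation with convex classes, and $\D_{(s,t]}$ depends only on the classes of $s$ and $t$. By (I3), Lemma~\ref{lem:chain} provides a realization $P$ of $L=\R/{\sim}$, which we regard as a function on $\R$. Put $F(t)=P_t(\X)$. Then $F$ is non-decreasing, and $F(s)<F(t)$ exactly if $(s,t]$ is a window. In that case
\[P_t-P_s=(F(t)-F(s))\,\D_{(s,t]}.\]

Suppose that $j=F(s+)-F(s)>0$ for some $s$. Put $Q(A)=\lim_{u\downarrow s}(P_u-P_s)(A)/j$, again a monotone limit. For $t>s$, the interval $(s,t]$ is a window. Letting $u\downarrow s$ in $P_t-P_u=(F(t)-F(u))\D_{(u,t]}$ and using (I2) gives
\[P_t-P_s-jQ=(F(t)-F(s)-j)\,\D_{(s,t]},\]
so $\D_{(s,t]}=Q$. For a window $(r,s]$, letting $u\downarrow s$ in $P_u-P_r=(F(u)-F(r))\D_{(r,u]}$ gives $\D_{(r,s]}=Q$ in the same way. Thus $P_t-P_s\in\R Q$ for all $t\in\R$, and the IDS is constant, a contradiction.

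So $F$ is right-continuous, and its Lebesgue--Stieltjes measure is a time measure. Any compatible measure yields a realization of $L$. By Lemma~\ref{lem:chain}(1) it is a multiple of this measure on bounded intervals, and hence everywhere.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:kernel}}

We combine the usual construction of conditional distributions with Segal's gluing argument. For an IDS, let $\Ring$ be the ring generated by the bounded intervals $(s,t]$. For both kinds of systems \eqref{eq:generate} holds, and $M(W)=\mu(W)\D_W$ extends additively to $\Ring$ with $M(R)(\X)=\mu(R)$. By \eqref{eq:sup}, a measurable set is $\mu$-null if its intersection with every $R\in\Ring$ is. We regard $\X$ as a Borel subset of $[0,1]$.

\emph{Claim 2.} For rational $q$ put $\nu_q(R)=M(R)(\X\cap(-\infty,q])$. The contents $\nu_q$ and $\mu-\nu_q$ are non-negative and dominated by $\mu$, so they are $\sigma$-additive. On each $R\in\Ring$ they extend to measures with sum $\mu$. Hence $\nu_q$ has a density $f_{q,R}:R\to[0,1]$. By \eqref{eq:generate}, these densities agree a.e.\ on overlaps.

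For rational $p\in[0,1]$, let $E_{q,p}$ be an essential supremum of the sets $\{f_{q,R}>p\}$, $R\in\Ring$. For each $R$, the set $(\T\setminus R)\cup\{f_{q,R}>p\}$ is an essential upper bound of this family. So $E_{q,p}\cap R=\{f_{q,R}>p\}$ up to a null set. Therefore $f_q=\sup_pp\,\1_{E_{q,p}}$ is measurable and equals $f_{q,R}$ a.e.\ on each $R$.

The following countably many relations hold a.e.\ on every $R$, and thus a.e.:
\[f_q\le f_{q'}\ \ (q<q'),\qquad f_q=0\ \ (q<0),\qquad f_q=1\ \ (q\ge1),\qquad f_q=\inf_nf_{q+1/n}.\]
The first three follow from the corresponding relations for $\nu_q$, and the last from $\nu_{q+1/n}(R)\downarrow\nu_q(R)$. Where they all hold, let $\D_t$ be the distribution on $[0,1]$ with $\D_t((-\infty,q])=f_q(t)$. Elsewhere take a fixed distribution on $\X$. By the $\pi$-$\lambda$ theorem, $\D_t$ is a kernel and $\int_R\D_t\d\mu=M(R)$ for all $R$. In particular, $\D_t(\X)=1$ a.e., and a change on a null set gives a kernel into $\X$. Any representing kernel provides densities of all $\nu_q$ on each $R$, so it equals $\D_t$ a.e.

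\emph{Claim 1.} The restriction of $\mu$ to $R\in\Ring$ is finite and thus localizable. The construction above gives a kernel on $R$ and hence a measure $\D^R$ on $\X\times R$ with $\D^R(A\times R')=M(R')(A)$ for all $R'\in\Ring$ with $R'\subset R$. By \eqref{eq:generate} and the $\pi$-$\lambda$ theorem, these measures are consistent. Their directed supremum is the required measure, and its time marginal is $\mu$ by \eqref{eq:sup}.

\emph{Claim 3.} Time measures of IDSs are $\sigma$-finite, so we have a window system. Let $\mathcal E\subset\Sigma_\T$ have no essential supremum. For $R\in\Ring$, let $H_R\subset R$ be an essential supremum of $\{E\cap R\mid E\in\mathcal E\}$, which exists since $\mu(R)<\infty$. For $R\subset R'$ we have $H_R=H_{R'}\cap R$ up to a null set. Consequently, $\tilde\D_W(\{1\})=\mu(H_W)/\mu(W)$ defines a WDS with time measure $\mu$.

Suppose that a measurable $f:\T\to[0,1]$ satisfies $\int_Wf\d\mu=\mu(H_W)$ for all windows. By \eqref{eq:generate}, $f=\1_{H_R}$ a.e.\ on each $R$. As null sets can be tested on the members of $\Ring$, the set $\{f=1\}$ is then an essential supremum of $\mathcal E$. So there is no such $f$. In particular, the WDS is non-constant. If a process $(\D_t,\mu')$ represented it, then Proposition~\ref{prop:time} would give $\mu'=c\mu$ on the subsets of windows, and $f(t)=\D_t(\{1\})$ would be such a function. \qed

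\subsection{Proof of Theorem~\ref{thm:main} and Proposition~\ref{prop:memory}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Consider a non-constant IDS, or a non-constant weak WDS with a countable horizon. Every compatible measure is a $\sigma$-finite time measure, and it is locally finite in the case of an IDS. By Propositions~\ref{prop:time} and~\ref{prop:kernel}, exactly one equivalence class of processes represents the system. This class has drift because the system is non-constant.

A process represents an IDS exactly if its image under $\Iint$ is that IDS. Together with Proposition~\ref{prop:induced}, this proves part~2.

For part~1, let $p$ represent the weak WDS, so that $I(p)$ extends it. Any other extension is non-constant and has a countable horizon, so it is represented by some process $p'$. Then $p'$ also represents the original system and is thus equivalent to $p$. Hence $I(p)$ extends every extension, which makes it the unique maximal one. Applied to a maximal WDS, this shows that $I$ is surjective. Applied to $I(p)$ for a drifting $\sigma$-finite $p$, it shows that $I(p)$ is maximal. Injectivity is the uniqueness of the representing class.

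The last assertion follows from uniqueness up to scaling and $\mu(\T)=\sup_W\mu(W)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:memory}]
Suppose that there is no drift in $(x-h,x+h)$. Keep the kernel and double $\mu$ on $(x,\infty)$. The new process is not equivalent to the old one. A window $(s,t]$ with $t\le x$ or $s\ge x$ keeps its mean. If $s<x<t$ and $t-s<h$, the window lies in $(x-h,x+h)$ and also keeps its mean.

Conversely, let every open interval of length $2h$ contain drift, and let a second process have the same means on all windows shorter than $h$. Fix $x$. The open intervals of length $h$ that contain $x$ cover $(x-h,x+h)$, and any two of them overlap in a set of positive measure. If $\D_t$ were a.e.\ constant on each of them, it would be a.e.\ constant on their union. So one of them, say $U$, contains drift.

As in the proof of Proposition~\ref{prop:induced}, the means of the windows with endpoints in $U$ are not all equal. Both processes give realizations of $L=U$ for these means. By Lemma~\ref{lem:chain}(1), $M'=c_xM$ on all such windows for some $c_x>0$. Since every interval has positive measure, $c_x$ is locally constant in $x$, and hence equal to one constant $c$. By compactness and additivity, $M'=cM$ on all bounded intervals. So $\mu'=c\mu$, and the kernels agree a.e.\ by Proposition~\ref{prop:kernel}.
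\end{proof}

\subsection{Proof of Theorem~\ref{thm:stable} and Corollary~\ref{cor:lp}}

After clearing denominators, the difference of two window means is a quadratic form in the indicator function of the window. This allows us to use polarization.

\begin{proof}[Proof of Theorem~\ref{thm:stable}]
Put $e=\mu'-\mu$, $H=C'-C$, and $\delta=\D'_J-\D_J$. The set functions $e$, $C$, and $H$ are additive and vanish at $J$. Define
\begin{align*}
q(W)&=\mu(W)M'(W)-\mu'(W)M(W)\\
&=\mu(W)H(W)-e(W)C(W)+\mu(W)\mu'(W)\,\delta.
\end{align*}
The first line shows that $\rho=\sup_\F\|q\|$. The second gives the left inequality of \eqref{eq:twosided}. Also $q(J)=\delta$, so $\alpha\le\rho$.

\emph{Polarization.} The symmetric form
\begin{align*}
\beta(V,W)={}&\mu(V)H(W)+\mu(W)H(V)-e(V)C(W)-e(W)C(V)\\
&+\big(\mu(V)\mu'(W)+\mu(W)\mu'(V)\big)\,\delta
\end{align*}
is additive in each argument and satisfies $\beta(W,W)=2q(W)$. If $\F$ is an algebra, expanding gives
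\[\beta(V,W)=q(V\cup W)+q(V\cap W)-q(V\setminus W)-q(W\setminus V).\]
For intervals, let $q_{xy}$ be the value of $q$ on the half-open interval between $x$ and $y$. Then
\[\beta((s,t],(u,v])=q_{sv}+q_{tu}-q_{su}-q_{tv}.\]
In both cases $\|\beta(V,W)\|\le4\rho$ for all $V,W\in\F$.

\emph{The profile.} We have $\beta(V,J)=H(V)+(\mu(V)+\mu'(V))\delta$. Hence $\gamma\le6\rho$.

\emph{The time measure.} Eliminating $H$ by the last identity gives
\begin{align*}
e(V)C(W)+e(W)C(V)={}&\mu(V)\beta(W,J)+\mu(W)\beta(V,J)\\
&-\beta(V,W)-2\mu(V)\mu(W)\,\delta,
\end{align*}
which has norm at most $14\rho$. For $V=W$ we obtain
\[e(V)C(V)=\mu(V)\beta(V,J)-q(V)-\mu(V)^2\delta,\]
which has norm at most $6\rho$. Fix $V,W\in\F$ and $A\in\Sigma_\X$, and put $x=e(V)C(W)(A)$ and $y=e(W)C(V)(A)$. Then $|x+y|\le14\rho$, and regrouping the factors gives $|xy|\le36\rho^2$. Therefore
\[x^2=x(x+y)-xy\le14\rho|x|+36\rho^2,\]
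so $|x|\le(7+\sqrt{85})\rho\le17\rho$. Taking suprema yields $\Delta\eta\le17\rho$. The three bounds add up to the right inequality of \eqref{eq:twosided}.

For \eqref{eq:lip}, note that $e(W)=(M'-M)(W)(\X)$ and $M'-M=H+\mu'\delta+e\,\D_J$. Since $\Delta\le1$, we get
\[\eta\le\sup_\F\|M'-M\|\le\alpha+\gamma+\eta\le24\rho/\Delta.\]

\emph{Optimality.} If $\Delta>0$, some $V\in\F$ has $C(V)\ne0$ and thus $0<\mu(V)<1$. The set $J\setminus V$ is a union of at most two members of $\F$. Hence some $U\in\F$ has $0<\mu(U)\le\frac12$. Let $\kappa=\mu(\cdot\cap U)/\mu(U)$ and, for $0<\theta<1$, put
\[\mu'=(1-\theta)\mu+\theta\kappa,\qquad M'(W)=(1-\theta)M(W)+\theta\kappa(W)\D_J.\]
This is a process whose kernel at $t$ is a convex combination of $\D_t$ and $\D_J$. We have $q(W)=-\theta\kappa(W)C(W)$, so $\rho\le\theta\Delta$. On the other hand, $\eta\ge e(U)\ge\theta/2\ge\rho/(2\Delta)$. Finally, $\rho>0$ by \eqref{eq:twosided}, and $\rho\to0$ as $\theta\to0$.
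\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lp}]
The true process is feasible for \eqref{eq:lp} with value at most $\varepsilon$, so every solution $M'$ also has value at most $\varepsilon$. Since
\[q(W)=\mu(W)\big(M'(W)-\mu'(W)\hat\D_W\big)-\mu'(W)\big(M(W)-\mu(W)\hat\D_W\big),\]
we have $\rho\le2\varepsilon$. The claim follows from \eqref{eq:lip}.
\end{proof}

\end{document}
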